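\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fz}{f_{\bf z}^\epsilon}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\title{\large\textsc{$\ell^0$ Oracle Inequalities for Support Vector Regression\\ with Sobolev Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare regularized regression with the $\epsilon$-insensitive $q$-norm loss to the sparsest kernel expansion that fits the same sample within $\epsilon$. The competitor may use arbitrary centers, may discard sample points at unit cost, and may have polynomially large norm. We consider Sobolev kernels of integer order $m>d/2$ on the $d$-dimensional cube or torus, quasi-uniform inputs, and a polynomially small regularization parameter, and we assume that some function of polynomial norm fits the whole sample within $\epsilon$. If the noise has regular tails at a scale $\sigma\le\epsilon$ that is at least inverse polynomial, the number of support vectors is within a factor $(\epsilon/\sigma)^{d/m}$, times logarithms, of this optimum. This covers Gaussian, Laplace and Student noise, and arbitrary outputs after dithering. No smoothness or incoherence condition is used, and a power of $\epsilon/\sigma$ is necessary. For bounded noise that reaches both edges of the tube with polynomial tails, the algorithm is optimal up to logarithms in estimation error plus sparsity, for each bounded target function.
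\end{abstract}

\section{Introduction}

This paper is about the sparsity produced by the $\epsilon$-insensitive $q$-norm loss
$$\psi_q^\epsilon(u)=(|u|-\epsilon)_+^q,\qquad q\ge1,\ \epsilon>0.$$
Let $\cH_K$ be the reproducing kernel Hilbert space of a kernel $K$ on $X$, and write $K_x=K(x,\cdot)$. Given a sample ${\bf z}=\{(x_i,y_i)\}_{i=1}^T$, support vector regression computes
\begin{equation}\label{svr}
\fz=\arg\min_{f\in\cH_K}\Big\{\frac1T\sum_{i=1}^T\psi_q^\epsilon(y_i-f(x_i))+\lambda\|f\|_K^2\Big\}.
\end{equation}
The solution is a combination of those $K_{x_i}$ for which $|y_i-\fz(x_i)|\ge\epsilon$. We call these sample points \emph{support vectors} and denote their number by $\sv_\epsilon({\bf z})$.

Vapnik \cite{Va} introduced the threshold to make this number small. Xiang, Hu and Zhou \cite{XHZ} for $q=1$, and Hu and Yao \cite{HY} for $q>1$, let $\epsilon$ depend on $T$ with the aim of balancing sparsity and learning rates. In the rates of \cite{HY} the threshold appears only as an error term, and the number of support vectors is not estimated. Steinwart and Christmann \cite{SC} gave asymptotically tight bounds for the fraction of support vectors when $\epsilon$ is fixed. Compression bounds \cite{FW,CG} turn an observed number of support vectors into a risk bound. None of these results says whether (\ref{svr}) finds a sparse solution whenever one exists. That is the question we study.

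There are reasons to expect a negative answer. Sparse approximation is hard even to approximate for general dictionaries \cite{FKT}. Girosi \cite{Gi} related support vector regression to $\ell^1$ minimization, but the standard comparisons of $\ell^1$ with $\ell^0$ need restricted eigenvalues \cite{BRT} or separated centers \cite{CF}, and neighboring functions $K_{x_i}$ are almost parallel. We show that for Sobolev kernels the answer is nevertheless positive, provided the outputs contain some noise.

Let $X$ be the cube $[0,1]^d$ or the torus $\RR^d/\mathbb Z^d$. Let $m>d/2$ be an integer, and let $\cH_K=H^m(X)$ with
\begin{equation}\label{inner}
\langle f,g\rangle_K=\sum_{|\alpha|\le m}a_\alpha\int_X\partial^\alpha f\,\partial^\alpha g\,dx,\qquad a_\alpha>0.
\end{equation}
On the torus this includes the periodized Mat\'ern kernel, which is the Green function of $(1-\Delta)^m$. An \emph{expansion} is a function $g=\sum_{j=1}^Nc_jK_{t_j}$ with arbitrary \emph{centers} $t_j\in X$, and $N(g)$ is the least possible number of terms. Fix $A\ge1$, as large as desired, and let $\cG$ be the set of expansions with $\|g\|_K\le T^A$. A sample point with $|y_i-g(x_i)|>\epsilon$ is an \emph{outlier} of $g$, and $V(g)$ is the number of outliers. Our benchmark is
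\begin{equation}\label{opt}
\opt_\epsilon({\bf z})=\min_{g\in\cG}\{N(g)+V(g)\}.
\end{equation}
Throughout, $q\ge1$ is arbitrary and
\begin{equation}\label{lambda}
0<\lambda\le T^{-(q+2)(A+1)}.
\end{equation}
Thus $\lambda$ is not tuned, and the threshold does the regularizing. The letters $C,c$ denote positive constants that depend only on $K$, $A$ and the constants $\kappa,w,b_1,b_2$ introduced below. We always assume that $T$ exceeds such a constant.

We first state the result for Gaussian noise.

\begin{theorem}\label{gauss}
Let the $x_i$ be independent and uniform on $X$. Let $y_i=f^*(x_i)+s\xi_i$, where $f^*:X\to[-1,1]$ is measurable, the $\xi_i$ are independent standard normal variables independent of the inputs, and $T^{-1}\le s\le1$. If $A\ge A_0(d,m)$ and $\epsilon\ge s$, then with probability at least $1-2/T$,
$$\tfrac12\opt_\epsilon({\bf z})\le\sv_\epsilon({\bf z})\le C(\epsilon/s)^{d/m}(\log T)^{d+2}\big(1+\opt_\epsilon({\bf z})\big).$$
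\end{theorem}

For example, let $\epsilon=4s\sqrt{\log T}$ and suppose that some $g\in\cG$ with $N\ge1$ terms is uniformly within $\epsilon/2$ of $f^*$. Then with high probability $g$ has no outliers, and (\ref{svr}) has at most $CN(\log T)^{d+3}$ support vectors.

In the general case the pairs $(x_i,y_i)$ are independent but need not have the same law, so fixed designs are included. Let $\rho$ be the average of their laws, with marginal $\rho_X$ and conditional distributions $\rho_x$. We always assume that the inputs are \emph{quasi-uniform}: for some $\kappa\ge1$,
\begin{equation}\label{design}
\kappa^{-1}|S|\le\rho_X(S)\le\kappa|S|\quad\text{for every dyadic cube $S$ of volume }|S|\ge\kappa/T.
\end{equation}
This holds for a density bounded above and below, and for a regular grid.

We call a sample \emph{$\epsilon$-feasible} if some $f_0\in\cH_K$ with $\|f_0\|_K\le T^A$ satisfies $|y_i-f_0(x_i)|\le\epsilon$ for all $i$. A statement holds \emph{with confidence $1-\delta$ on $\epsilon$-feasible samples} if the probability that the sample is $\epsilon$-feasible and the statement fails is at most $\delta$.

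\begin{remark}\label{feas}
Feasibility is a mild requirement. Suppose that the inputs are $T^{-a}$-separated and $|y_i|\le T^a$. A sum of $T$ disjoint smooth bumps then interpolates the sample and has norm at most $T^{a(m+1)+1}$. If the inputs are drawn from a bounded density or form a regular grid, and $\int|y|^pd\rho$ is bounded for some $p>0$, a union bound gives both properties with probability at least $1-1/T$ for a large constant $a$.
\end{remark}

\begin{definition}
The measure $\rho$ has \emph{regular tails at scale $\sigma>0$} if, for all $x\in X$, all $t\in\RR$ and both signs,
\begin{equation}\label{tails}
\rho_x(\pm y>t-\sigma)\le3\rho_x(\pm y>t)+1/T.
\end{equation}
\end{definition}

\begin{example}\label{ex}
Condition (\ref{tails}) holds if $\rho_x$ has a density whose logarithm is $(1/\sigma)$-Lipschitz. This covers Laplace, logistic and Student laws. For $N(0,s^2)$, with density $p$, it holds with $\sigma=s/(2\sqrt{\log T})$. Indeed $p(v-\sigma)\le3p(v)$ when $v-\sigma\le s\sqrt{2\log T}$, and the remaining tail has mass at most $1/T$. The condition is preserved by shifts and mixtures. It therefore holds whenever $y$ is an arbitrary variable plus an independent noise of one of these kinds. It requires no symmetry, and no regularity in $x$.
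\end{example}

Let $\cR_\epsilon(f)=\rho(|y-f(x)|>\epsilon)$ be the probability of missing an output by more than $\epsilon$. Our main result is proved in Section 4.

\begin{theorem}\label{main}
Assume (\ref{inner}), (\ref{lambda}) and (\ref{design}). Let $\rho$ have regular tails at scale $\sigma$, where $T^{-A}\le\sigma\le\epsilon$, and put
$$\Gamma=(\log T)^{d+1}\big((\epsilon/\sigma)^{d/m}+\log T\big).$$
Then with confidence $1-1/T$ on $\epsilon$-feasible samples,
\begin{equation}\label{mainbound}
\sv_\epsilon({\bf z})+T\,\cR_\epsilon(\fz)\le C\,\Gamma\,\big(1+\opt_\epsilon({\bf z})\big).
\end{equation}
Conversely, $\sv_\epsilon({\bf z})\ge\frac12\opt_\epsilon({\bf z})$ for every $\epsilon$-feasible sample.
\end{theorem}

\begin{corollary}\label{pop}
Under the assumptions of Theorem \ref{main}, with confidence $1-2/T$ on $\epsilon$-feasible samples,
$$\cR_\epsilon(\fz)+\frac{\sv_\epsilon({\bf z})}T\le C\,\Gamma\Big(\inf_{g\in\cG}\Big\{\cR_\epsilon(g)+\frac{N(g)}T\Big\}+\frac{\log T}T\Big).$$
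\end{corollary}

The user can supply the noise. This removes the tail condition at the cost of a slightly wider tube.

\begin{corollary}\label{dither}
Assume (\ref{inner}), (\ref{lambda}) and (\ref{design}). The outputs are arbitrary and may be deterministic. Let $0<\eta\le1$ and $\sigma=\eta\epsilon/(2\log T)\ge T^{-A}$. Add independent Laplace variables of scale $\sigma$ to the outputs, and let $\tilde f$ solve (\ref{svr}) for the new sample with threshold $(1+\eta)\epsilon$. With confidence $1-2/T$ on $\epsilon$-feasible original samples ${\bf z}$, we have $|y_i-\tilde f(x_i)|\le(1+3\eta)\epsilon$ for all $i$, and
$$N(\tilde f)+T\,\cR_{(1+2\eta)\epsilon}(\tilde f)\le C\eta^{-d/m}(\log T)^{d+3}\big(1+\opt_\epsilon({\bf z})\big).$$
\end{corollary}

The factor $\Gamma$ must contain a power of $\epsilon/\sigma$.

\begin{proposition}\label{lower}
Let $K$ be the periodized Mat\'ern kernel, let the inputs form a regular grid, and let $\epsilon=1$ and $T^{-A}\le\sigma\le1/(4\log T)$. There are outputs of the form ``fixed numbers plus independent Laplace noise of scale $\sigma$'' such that, with probability at least $1-1/T$, the sample is $\epsilon$-feasible, $\opt_\epsilon({\bf z})\le1$, and
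$$1+\sv_\epsilon({\bf z})\ge c\min\big\{T,(\sigma\log T)^{-d/(2m)}\big\}.$$
\end{proposition}

So with very little noise, a fixed fraction of the points can be support vectors although $\opt_\epsilon({\bf z})\le1$.

We now turn to bounded noise, the setting of \cite{HY}. Here the same method controls the estimation error far below the level $\epsilon$.

\begin{definition}
Let $f^*:X\to[-\frac12,\frac12]$ be measurable, and let $w,b_1,b_2>0$ and $\gamma\ge0$. We say that $\rho$ \emph{fills the $\epsilon$-tube around $f^*$} with exponent $w$ and defect $\gamma$ if, for all $x\in X$, all $0<t\le1$ and both signs,
\begin{equation}\label{edge}
b_1t^w-\gamma\le\rho_x\big(\pm(y-f^*(x))\ge\epsilon-t\big)\le b_2t^w+\gamma.
\end{equation}
\end{definition}

Uniform noise on $[-\epsilon,\epsilon]$ has $w=1$ and $\gamma=0$, as does the noise in \cite[Theorem 1]{HY} with $\epsilon=\frac14$. Triangular noise has $w=2$. Contamination by an arbitrary law with probability $\gamma'$ adds $\gamma'$ to the defect. Changing $\epsilon$ by at most $\tau$ adds $C\tau^w$ to the defect, after $b_1,b_2$ are adjusted.

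Let $\pi$ be the projection of function values onto $[-1,1]$, and write $\|f\|_w^w=\int|f|^wd\rho_X$. The usual regularization error is replaced by its $\ell^0$ analogue
$$\cD_0=\inf_{g\in\cG}\Big\{\|\pi(g)-f^*\|_w^w+\frac{N(g)}T\Big\}.$$

\begin{theorem}\label{bounded}
Assume (\ref{inner}), (\ref{lambda}), (\ref{design}), (\ref{edge}) and $A\ge1/w$. With confidence $1-1/T$ on $\epsilon$-feasible samples,
\begin{equation}\label{bb}
\cD_0\le\|\pi(\fz)-f^*\|_w^w+\frac{\sv_\epsilon({\bf z})}T\le C(\log T)^{d+2}\Big(\cD_0+\gamma+\frac{\log T}T\Big).
\end{equation}
\end{theorem}

When $\gamma=0$, this determines the sum of error and sparsity for each individual target, up to logarithms and an additive $1/T$. If $w$ is known, the threshold can be found by balancing it against the observed sparsity.

\begin{corollary}\label{choice}
Let the sample be identically distributed, and let the assumptions of Theorem \ref{bounded} hold with an unknown $M\in(0,1]$ in place of $\epsilon$. Let $\hat\epsilon$ minimize
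$$\epsilon+\Big(\frac{(1+\sv_\epsilon({\bf z}))\log^2T}{T}\Big)^{1/w}$$
over the multiples $\epsilon\in(0,2]$ of $T^{-1/w}$. With confidence $1-2/T$ on $M$-feasible samples, the upper bound in (\ref{bb}) holds for $\epsilon=\hat\epsilon$, with $(\log T)^{d+4}$ in place of $(\log T)^{d+2}$.
\end{corollary}

\begin{remark}
No estimator that is linear in the outputs, such as kernel ridge regression, has this accuracy. Take uniform inputs on the torus, triangular noise on $[-1,1]$, and $f^*=cK_t$ with unknown $t$. For large $A$, Theorem \ref{bounded} and Remark \ref{feas} give mean squared error $O((\log T)^{d+3}/T)$. For a linear estimator, write its $k$-th Fourier coefficient as $\sum_iv_{k,i}y_i$ and put $\beta_k=\sum_iv_{k,i}e^{2\pi{\rm i}k\cdot x_i}$. Given the inputs, this coefficient has variance at least $c|\beta_k|^2/T$. Its squared bias, averaged over $t$, is at least $c(1+|k|)^{-4m}|1-\beta_k|^2$. Summing over $k$ gives a worst-case risk of at least $cT^{-1+d/(4m)}$.
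\end{remark}

\begin{remark}
Rates over smoothness classes under edge conditions like (\ref{edge}) were obtained for local polynomial estimators in \cite{HVK,JMR}. Sobolev norm minimization under multiscale constraints is analyzed in \cite{GLM}. The taut string \cite{DK} is an earlier, one-dimensional case in which a convex problem in a tube minimizes a count, namely that of local extremes. The use of a small random perturbation in Corollary \ref{dither} is in the spirit of smoothed analysis \cite{ST}.

Our proofs rely on the local form of (\ref{inner}), so we make no claim for Gaussian kernels or fractional orders. We also do not determine the best exponent of $\epsilon/\sigma$, which lies between $d/(2m)$ and $d/m$.
\end{remark}

\section{Comparison and Localization Theorem}

We compare $\fz$ with an expansion $g$ on a cube where $g$ has no centers and no outliers. The aim is a bound on $\fz-g$ that is essentially independent of the data elsewhere.

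Dyadic cubes are taken so that those of a given side partition $X$. For a cube $Q$ and an odd integer $j$, let $jQ$ be the closed concentric cube with $j$ times the side, intersected with $X$. A dyadic cube $Q$ of side at most $1/4$ is \emph{clear} for $g$ if $3Q$ contains no center of $g$ and no input of an outlier of $g$.

\begin{lemma}\label{compare}
(i) We have $N(\fz)\le\sv_\epsilon({\bf z})$. If the sample is $\epsilon$-feasible, then $\fz\in\cG$ and
\begin{equation}\label{resid}
|y_i-\fz(x_i)|\le\epsilon+T^{-A-1}\qquad\text{for all }i.
\end{equation}
(ii) If $Q$ is clear for $g$, then $u=\fz-g$ satisfies
\begin{equation}\label{sign}
\langle u,\chi u\rangle_K\le0\quad\text{for every smooth $\chi\ge0$ that vanishes outside $3Q$.}
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition for (\ref{svr}) gives $\fz=\sum_ic_iK_{x_i}$, where $2\lambda Tc_i$ is a subgradient of $\psi_q^\epsilon$ at $y_i-\fz(x_i)$. Thus $c_i>0$ implies $y_i-\fz(x_i)\ge\epsilon$, and $c_i<0$ implies $y_i-\fz(x_i)\le-\epsilon$. This bounds $N(\fz)$. Comparing with a feasible $f_0$ gives
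$$\sum_i\psi_q^\epsilon(y_i-\fz(x_i))+\lambda T\|\fz\|_K^2\le\lambda T\|f_0\|_K^2\le\lambda T^{2A+1}\le T^{-q(A+1)}.$$
Hence $\|\fz\|_K\le\|f_0\|_K$, and (\ref{resid}) holds.

For (ii), let $x_i\in3Q$. If $c_i>0$, then $\fz(x_i)\le y_i-\epsilon\le g(x_i)$. The case $c_i<0$ is symmetric, so $c_iu(x_i)\le0$. By the reproducing property, $\langle\fz,\chi u\rangle_K=\sum_ic_i\chi(x_i)u(x_i)\le0$. Also $\langle g,\chi u\rangle_K=0$, because $\chi$ vanishes at the centers of $g$.
\end{proof}

Write $|u|_{k,U}^2=\sum_{|\alpha|=k}\int_U(\partial^\alpha u)^2$ and $I=[0,1]^d$. We need a standard sampling inequality (compare \cite{WR}) and include its short proof.

\begin{lemma}\label{sampling}
There are $\Lambda_0$ and $C$, depending only on $d$ and $m$, with the following property. Let $\Lambda\ge\Lambda_0$ be a power of two and $u\in H^m(I)$. If every dyadic cube of side $1/\Lambda$ contains a point where $|u|\le\delta$, then
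$$\sum_{k<m}|u|_{k,I}\le C\big(\Lambda^{-1}|u|_{m,I}+\Lambda^m\delta\big).$$
\end{lemma}

\begin{proof}
By the Bramble--Hilbert lemma and the Sobolev embedding, some polynomial $P$ of degree less than $m$ satisfies $\|u-P\|_{H^m(I)}+\|u-P\|_\infty\le C|u|_{m,I}$. Such polynomials satisfy $\|\nabla P\|_\infty\le C\|P\|_\infty$. Hence, for a large power of two $\Lambda_0$, they vary by at most $\frac12\|P\|_\infty$ on each cube of side $1/\Lambda_0$. When $\Lambda=\Lambda_0$ this gives $\|P\|_\infty\le2(\delta+C|u|_{m,I})$, and so $\|u\|_{H^m(I)}\le C(|u|_{m,I}+\delta)$.

For general $\Lambda$, apply this bound after rescaling to each dyadic cube of side $a=\Lambda_0/\Lambda$. Squaring and summing gives $|u|_{k,I}\le C(a^{m-k}|u|_{m,I}+a^{-k}\delta)$.
\end{proof}

Let $n$ be the least power of two with $n\ge(2A+1)\log_2T$. For a dyadic cube $Q$ of side $R$, we call the dyadic cubes of side $R/n$ \emph{blocks} and those of side $R/(n\Lambda)$ \emph{cells}. The constant $\Lambda$ is fixed in the next proof. For a block $S$, let $\|u\|_S$ be the $H^m(I)$ norm of $u$ after $S$ is rescaled to $I$.

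\begin{theorem}\label{local}
Let $Q$ be a dyadic cube of side $R\le1/4$. Suppose that $u$ satisfies (\ref{sign}) and $\|u\|_K\le2T^A$, and that every cell in $3Q$ contains a point where $|u|\le\delta$. Then
$$\sup_Q|u|+\max_{\text{blocks }S\subset Q}\|u\|_S\le C(\delta+T^{-A-1}).$$
\end{theorem}

The proof adapts to the inequality (\ref{sign}) the energy iteration used for the decay of Lagrange functions by Matveev \cite{Ma} and by Hangelbroek, Narcowich and Ward \cite{HNW}.

\begin{proof}
Fix a block $S\subset Q$ and let $r=R/n$. For $0\le j\le n$, the set $S_j=(2j+1)S$ lies in $3Q$ and is, up to its boundary, a union of at most $(2j+1)^d$ blocks. Put
$$E_j=r^{m-d/2}|u|_{m,S_j},\qquad W_j=\sum_{k<m}r^{k-d/2}|u|_{k,S_j}.$$
Applying Lemma \ref{sampling} on each block and summing squares gives
\begin{equation}\label{W}
W_j\le C\big(\Lambda^{-1}E_j+\Lambda^m(2j+1)^{d/2}\delta\big).
\end{equation}

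For $j<n$, choose a smooth $\chi\ge0$ that equals $1$ on $S_j$, vanishes outside $S_{j+1}$, and satisfies $|\partial^\alpha\chi|\le Cr^{-|\alpha|}$ for $|\alpha|\le m$. Expand (\ref{sign}) by the Leibniz rule. The terms in which $\chi$ is not differentiated are nonnegative, so
$$|u|_{m,S_j}^2\le C\sum_{l<k\le m}r^{l-k}|u|_{k,S_{j+1}}|u|_{l,S_{j+1}}.$$
Multiply by $r^{2m-d}$ and use $r\le1$. This yields
$$E_j^2\le CW_{j+1}(E_{j+1}+W_{j+1})\le\tfrac18E_{j+1}^2+CW_{j+1}^2.$$
The constants so far do not depend on $\Lambda$. By (\ref{W}) we can fix $\Lambda$ so large that
$$E_j\le\tfrac12E_{j+1}+C(2j+3)^{d/2}\delta.$$

Iterating gives $E_0\le C\delta+2^{-n}E_n$. Since $m>d/2$, we have $E_n\le C\|u\|_K\le CT^A$. Also $2^{-n}\le T^{-2A-1}$. Thus $E_0\le C(\delta+T^{-A-1})$. Now (\ref{W}) with $j=0$ bounds $\|u\|_S$, and the Sobolev embedding bounds $\sup_S|u|$.
\end{proof}

\section{Spatial Decomposition and Sample Error}

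For a fixed measurable set $F\subset X\times\RR$, let $Z(F)$ be the number of sample points in $F$. By independence $\EE e^{Z(F)}\le e^{2T\rho(F)}$, and
\begin{equation}\label{chernoff}
{\rm Prob}\{Z(F)=0\}\le e^{-T\rho(F)},\qquad{\rm Prob}\{Z(F)>2T\rho(F)+t\}\le e^{-t}.
\end{equation}

Let $h_0$ be the least dyadic length with $Th_0^d\ge c_0\log T$, where $c_0\ge3\kappa$ is a constant, and let $R_0=n\Lambda h_0$. Call a dyadic cube \emph{admissible} if its side lies in $[R_0,1/4]$. There are at most $T$ admissible cubes, and they have at most $\log_2T$ different sides. Note that $TR_0^d\le C(\log T)^{d+1}$.

By (\ref{design}) and (\ref{chernoff}), there is an event $\Omega_0$ of probability at least $1-2T^{-2}$ on which every dyadic cube of side $h_0$ contains an input, and every dyadic cube of side $R_0$ contains at most $C(\log T)^{d+1}$ inputs.

\begin{lemma}\label{partition}
Let $k\ge1$. Suppose that the admissible cubes are labeled good or bad, with at most $4^dk$ bad cubes of each side. On $\Omega_0$, the space $X$ is the disjoint union of at most $Ck\log T$ good cubes and a set $X'$ with
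$$Z(X'\times\RR)+T\rho_X(X')\le Ck(\log T)^{d+1}.$$
\end{lemma}

\begin{proof}
Start from the cubes of side $1/4$, and repeatedly split every bad cube of side larger than $R_0$ into its $2^d$ children. Each resulting good cube is an initial cube or the child of a bad cube. What remains is a union of at most $4^dk$ cubes of side $R_0$.
\end{proof}

The next lemma shows that on a clear cube, $\fz$ is close to one of few functions chosen before the sample is seen. The expansion $g$ may depend on the sample. That local solutions of an elliptic equation form a small family is familiar from hierarchical matrices \cite{BH}.

\begin{lemma}\label{net}
Let $T^{-A}\le\sigma\le\epsilon$. For each admissible $Q$ there is a nonrandom finite set $\cN_Q$ of functions on $Q$ with
$$\log|\cN_Q|\le C(\log T)^d\big((\epsilon/\sigma)^{d/m}+\log T\big)=C\Gamma/\log T$$
and the following property. On $\Omega_0$, if the sample is $\epsilon$-feasible and $Q$ is clear for some $g\in\cG$, then $\sup_Q|\fz-\nu|\le\sigma/2$ for some $\nu\in\cN_Q$.
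\end{lemma}

\begin{proof}
We cover $g$ and $u=\fz-g$ separately, each to accuracy $\sigma/4$, and take sums.

Let $\cG_Q$ be the set of $g\in\cG$ with no center in $3Q$. Sort its members into classes according to their values at the midpoints of the cells in $3Q$, rounded down to multiples of $c\sigma$. There are at most $(3n\Lambda)^d$ such cells, and $\|g\|_\infty\le CT^A$. So the logarithm of the number of classes is at most $C(\log T)^{d+1}$. The difference of two members of a class satisfies (\ref{sign}) with equality, and is at most $c\sigma$ in absolute value at the midpoints. By Theorem \ref{local}, its supremum on $Q$ is at most $C(c\sigma+T^{-A-1})$. This is at most $\sigma/4$ when $c$ is small and $T$ is large. Choose one representative from each class.

On $\Omega_0$, every cell in $3Q$ contains an input $x_i$. This point is not an outlier of $g$, so $|u(x_i)|\le3\epsilon$ by (\ref{resid}). Lemma \ref{compare} and Theorem \ref{local} give $\|u\|_S\le C\epsilon$ on each of the $n^d$ blocks $S\subset Q$. By Birman and Solomjak \cite{BS}, for $0<t\le1$ the unit ball of $H^m(I)$ has a uniform $t$-net with at most $\exp(Ct^{-d/m})$ elements. Using such a net on each block covers all possible $u$ to accuracy $\sigma/4$ with at most $\exp(Cn^d(\epsilon/\sigma)^{d/m})$ functions.
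\end{proof}

We can now bound the number of support vectors and the risk on a clear cube. The idea is that no sample point lies well outside the tube, so by (\ref{tails}) few can lie near its boundary.

\begin{proposition}\label{count}
Under the assumptions of Theorem \ref{main}, the following holds with confidence $1-4T^{-2}$ on $\epsilon$-feasible samples. The event $\Omega_0$ occurs, and every admissible $Q$ that is clear for some $g\in\cG$ satisfies
$$Z(F_Q)+T\rho(F_Q)\le C\Gamma/\log T,\qquad F_Q=\{(x,y):x\in Q,\ |y-\fz(x)|\ge\epsilon\}.$$
\end{proposition}

\begin{proof}
Let $H=\max_Q\log|\cN_Q|+3\log T$, so that $H\le C\Gamma/\log T$. For admissible $Q$ and $\nu\in\cN_Q$, define the nonrandom sets
$$F^\pm=\{(x,y):x\in Q,\ |y-\nu(x)|>\epsilon\pm\sigma\}.$$
Applying (\ref{tails}) twice to each tail gives
\begin{equation}\label{ratio}
T\rho(F^-)\le9T\rho(F^+)+8.
\end{equation}
By (\ref{chernoff}) and a union bound, with probability at least $1-2T^{-2}$ every pair $(Q,\nu)$ satisfies
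\begin{equation}\label{both}
Z(F^-)\le2T\rho(F^-)+H,\qquad\text{and}\qquad Z(F^+)=0\ \Longrightarrow\ T\rho(F^+)\le H.
\end{equation}

Suppose that this event and $\Omega_0$ occur, that the sample is $\epsilon$-feasible, and that $Q$ is clear. Take $\nu$ from Lemma \ref{net}. By (\ref{resid}), every sample point with $x_i\in Q$ has $|y_i-\nu(x_i)|\le\epsilon+T^{-A-1}+\sigma/2\le\epsilon+\sigma$. Hence $Z(F^+)=0$. Then (\ref{ratio}) and (\ref{both}) give $Z(F^-)+T\rho(F^-)\le CH$. Finally, $F_Q\subset F^-$.
\end{proof}

\section{Estimating Sparsity and Total Error by Summation}

We now add up the local estimates over the partition of Lemma \ref{partition}.

\begin{proof}[Proof of Theorem \ref{main}]
Let $g$ attain the minimum in (\ref{opt}), and put $k=1+\opt_\epsilon({\bf z})$. Call an admissible cube good if it is clear for $g$. A point lies in $3Q$ for at most $4^d$ cubes $Q$ of a given side, so there are at most $4^dk$ bad cubes of each side. Lemma \ref{partition} and Proposition \ref{count} give
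$$\sv_\epsilon({\bf z})+T\cR_\epsilon(\fz)\le Ck\log T\cdot\frac{\Gamma}{\log T}+Ck(\log T)^{d+1}\le C\Gamma k.$$
For the converse, $\fz\in\cG$ by Lemma \ref{compare}, and both $N(\fz)$ and $V(\fz)$ are at most $\sv_\epsilon({\bf z})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
By Remark \ref{feas}, the sample is $\epsilon$-feasible with probability at least $1-1/T$ if $A_0\ge2$ is large enough. By Example \ref{ex}, Theorem \ref{main} applies with $\sigma=s/(2\sqrt{\log T})$. Since $d/m<2$, we have $\Gamma\le C(\epsilon/s)^{d/m}(\log T)^{d+2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pop}]
Fix $g$ within $1/T$ of the infimum. By (\ref{chernoff}), $V(g)\le2T\cR_\epsilon(g)+\log T$ with probability at least $1-1/T$. Insert $\opt_\epsilon({\bf z})\le N(g)+V(g)$ into (\ref{mainbound}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{dither}]
Each added variable exceeds $\eta\epsilon$ in absolute value with probability $T^{-2}$. So with probability at least $1-1/T$ none does. In that case the new sample $\tilde{\bf z}$ is $(1+\eta)\epsilon$-feasible whenever ${\bf z}$ is $\epsilon$-feasible, and $\opt_{(1+\eta)\epsilon}(\tilde{\bf z})\le\opt_\epsilon({\bf z})$. The bound on the residuals follows from (\ref{resid}).

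The new law has regular tails at scale $\sigma$, so Theorem \ref{main} applies to it with $\Gamma\le C\eta^{-d/m}(\log T)^{d+3}$. Its risk $\tilde\cR$ satisfies $\cR_{(1+2\eta)\epsilon}(f)\le\tilde\cR_{(1+\eta)\epsilon}(f)+T^{-2}$ for every $f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
The kernel is continuous and positive, so $0<k_-\le K\le k_+$. Let $f_0=\sum_ic_iK_{x_i}$, with $c_1=-1/k_+$ and $c_i=k_-/(k_+^2T)$ for $i\ge2$. Then $-1\le f_0\le0$ and $\sum_i|c_i|+\|f_0\|_K\le C$. Put $\tau=2\sigma\log T\le\frac12$ and
$$y_i=f_0(x_i)+{\rm sign}(c_i)(1-\tau)+\xi_i,$$
where the $\xi_i$ are the Laplace variables. With probability at least $1-1/T$, all $|\xi_i|\le\tau$. Then ${\rm sign}(c_i)(y_i-f_0(x_i))\in[1-2\tau,1]$. So $f_0$ shows that the sample is feasible. Moreover $|y_i|\le1$ for $i\ge2$, so $g=0$ shows that $\opt_\epsilon({\bf z})\le1$.

By (\ref{resid}), ${\rm sign}(c_i)(f_0-\fz)(x_i)\le3\tau$. Since $\|\fz\|_K\le\|f_0\|_K$,
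\begin{equation}\label{close}
\|f_0-\fz\|_K^2\le2\langle f_0,f_0-\fz\rangle_K\le6\tau\sum_i|c_i|\le C\tau.
\end{equation}

Let $k=1+\sv_\epsilon({\bf z})$, and choose a dyadic length $\ell$ with $2k\le\ell^{-d}<2^{d+1}k$. If $(\ell/4)^d<\kappa/T$, then $k\ge cT$ and we are done. Otherwise consider the dyadic cubes of side $\ell$ that contain neither $x_1$ nor a support vector. They are at least half of all cubes of that side. In each of them place a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in the interior and equal to $1$ on a dyadic subcube of side $\ell/4$.

The sum $\phi$ of these bumps satisfies $\|\phi\|_K\le C\ell^{-m}$ and $\langle\fz,\phi\rangle_K=0$. By (\ref{design}), $\langle f_0,\phi\rangle_K\ge c$. Thus (\ref{close}) gives $c\le C\ell^{-m}\tau^{1/2}$, and hence $k\ge c\tau^{-d/(2m)}$.
\end{proof}

For bounded noise, sample points near the edges of the tube allow us to use Theorem \ref{local} with $\delta$ much smaller than $\epsilon$.

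\begin{proof}[Proof of Theorem \ref{bounded}]
The lower bound follows from Lemma \ref{compare}(i). For the upper bound, fix a nonrandom $g\in\cG$ within $1/T$ of the infimum $\cD_0$, and put $D=\min\{1,|g-f^*|\}$. Since $|f^*|\le\frac12$, every function $f$ satisfies
\begin{equation}\label{clip}
\tfrac12\min\{1,|f-f^*|\}\le|\pi(f)-f^*|\le\tfrac32\min\{1,|f-f^*|\}.
\end{equation}
The upper bound in (\ref{edge}) gives, for all $t\ge0$,
\begin{equation}\label{near}
\rho_x(|y-g(x)|\ge\epsilon-t)\le C\big(\gamma+t^w+D(x)^w\big).
\end{equation}
(This is trivial when $t+D(x)\ge1$.) By (\ref{chernoff}), (\ref{clip}) and (\ref{near}), with probability at least $1-T^{-2}$,
\begin{equation}\label{k}
k:=1+N(g)+V(g)+T\|D\|_w^w\le C(T\cD_0+T\gamma+\log T).
\end{equation}
Call an admissible cube $Q$ good if it is clear for $g$ and $T\int_{3Q}D^wd\rho_X\le1$. There are at most $4^dk$ bad cubes of each side.

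\emph{Points near the edges.} Let $C_1=\max\{2\kappa,12\kappa/b_1\}$. For dyadic $h\ge h_0$ define $t_h$ by
$$t_h^w=C_1\Big(\gamma+\frac{\log T}{Th^d}\Big).$$
We may assume $\gamma\le1/(3C_1)$, since otherwise (\ref{bb}) is trivial. We take $c_0\ge3C_1$. Then $T^{-A}\le t_h<1$.

Consider a dyadic cube $S$ of side $h\ge h_0$ with $T\int_SD^wd\rho_X\le1$. By Markov's inequality and (\ref{design}), the set $S\cap\{D\le t_h\}$ has $\rho_X$-measure at least $h^d/(2\kappa)$. By (\ref{edge}), each of the two sets
\begin{equation}\label{sets}
\{(x,y):x\in S,\ D(x)\le t_h,\ \pm(y-f^*(x))\ge\epsilon-t_h\}
\end{equation}
has $\rho$-measure at least $b_1h^dt_h^w/(4\kappa)\ge3\log T/T$. So with probability at least $1-2T^{-2}$, all the sets (\ref{sets}) contain sample points.

\emph{The error on a good cube.} Let $Q$ be good, let $h$ be the side of its cells, and let $u=\fz-g$. The preceding step applies to every cell $S\subset3Q$. At a sample point of (\ref{sets}) with the plus sign, (\ref{resid}) gives
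$$\fz(x_i)\ge y_i-\epsilon-t_h\ge f^*(x_i)-2t_h\ge g(x_i)-3t_h.$$
Similarly, $u\le3t_h$ at some point of $S$. By continuity, $S$ contains a point where $|u|\le3t_h$. Lemma \ref{compare} and Theorem \ref{local} now give $\sup_Q|u|\le C_2t_h$ for a constant $C_2$. Put
$$m_Q=T\int_Q(\gamma+D^w)d\rho_X+(\log T)^{d+1}.$$
Since $|Q|=(n\Lambda h)^d$, we have $T\rho_X(Q)t_h^w\le Cm_Q$. Hence, by (\ref{clip}),
$$T\int_Q|\pi(\fz)-f^*|^wd\rho_X\le Cm_Q.$$

\emph{Support vectors on a good cube.} They all lie in the nonrandom set
$$\{(x,y):x\in Q,\ |y-g(x)|\ge\epsilon-C_2t_h\}.$$
By (\ref{near}) and (\ref{chernoff}), with probability at least $1-T^{-2}$ this set contains at most $Cm_Q$ sample points, simultaneously for all admissible $Q$.

Summing over the partition of Lemma \ref{partition} gives
$$T\|\pi(\fz)-f^*\|_w^w+\sv_\epsilon({\bf z})\le CT\gamma+Ck(\log T)^{d+2}.$$
Together with (\ref{k}) this proves (\ref{bb}). The exceptional events, including the complement of $\Omega_0$, have total probability at most $6T^{-2}\le1/T$.
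\end{proof}

\begin{proof}[Proof of Corollary \ref{choice}]
Put $P(\epsilon)=(1+\sv_\epsilon({\bf z}))\log^2T/T$ and $\Theta=(\log T)^{d+4}(\cD_0+\gamma+\log T/T)$. Some candidate $\epsilon_0$ lies in $[M,M+T^{-1/w}]$. It satisfies (\ref{edge}) with defect $\gamma+C/T$, so Theorem \ref{bounded} gives $P(\epsilon_0)\le C\Theta$.

Next we use the compression argument of \cite{FW}. Deleting from (\ref{svr}) the terms of the points that are not support vectors leaves the minimizer unchanged. Fix a candidate $\epsilon$ and a set of $j\le T/2$ indices, and let $f$ be the minimizer when only these terms are kept. The probability that $\cR_\epsilon(f)>t$ while all other sample points lie in the $\epsilon$-tube of $f$ is at most $e^{-tT/2}$. Take a union bound over the index sets and the at most $2T^{1/w}$ candidates. With probability at least $1-1/T$, every candidate then satisfies $\cR_\epsilon(\fz)\le CP(\epsilon)/\log T$. This bound is trivial when $\sv_\epsilon({\bf z})>T/2$.

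Let $\hat f=f_{\bf z}^{\hat\epsilon}$, $\tau=\hat\epsilon-M\ge-1$, $P=P(\hat\epsilon)$ and $\hat D=\min\{1,|\hat f-f^*|\}$. Use the lower bound in (\ref{edge}) for the $M$-tube, with $t=\frac12(\hat D(x)-\tau)_+$ and the sign opposite to that of $\hat f(x)-f^*(x)$. This gives
\begin{equation}\label{last}
\int_X(\hat D-\tau)_+^wd\rho_X\le C\big(\cR_{\hat\epsilon}(\hat f)+\gamma\big)\le C(P/\log T+\gamma).
\end{equation}
In particular $(-\tau)_+\le\frac12P^{1/w}+C\gamma^{1/w}$ for large $T$. By the choice of $\hat\epsilon$,
$$\tau+P^{1/w}\le T^{-1/w}+P(\epsilon_0)^{1/w}\le C\Theta^{1/w}.$$
Adding the last two inequalities gives $\tau_+^w+P\le C\Theta$. This bounds $\sv_{\hat\epsilon}({\bf z})/T$. Finally, $\hat D\le\tau_++(\hat D-\tau)_+$, so (\ref{last}) and (\ref{clip}) give $\|\pi(\hat f)-f^*\|_w^w\le C\Theta$.
\end{proof}

\end{document}
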